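# The Exact Trade-off between Space and Bits Read for Quantization Codes Scanned from the Most Significant Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization codes for vector search, such as the extended RaBitQ, keep one integer per rotated coordinate, and a query scans these integers from the most significant bit. In dimension $D$, such a code needs about $BD$ bits to estimate inner products with mean squared error $4^{-B}/D$. We ask how few bits a query must *read* if the code stores $2^aD$ quantized projections and the query decides how deeply to scan each one. We determine the answer in every dimension, up to a relative error of $O(\log(B+a)/B)$. For $D\ge B+a$, it is

$$B-a\left(1-e^{-B/a}\right)\quad\text{bits per dimension.}$$

An unbiased estimator attains this value. The matching lower bound holds for all adaptive readers, all choices of projections and all estimators. It rests on a dimension-free variance inequality for Gaussian measures on polyhedra.

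## 1 Introduction

*Approximate nearest neighbor (ANN) search* spends much of its time estimating inner products between a query $q$ and compressed data vectors $o\in\mathbb R^D$. A compressed vector has two costs: the bits it occupies and the bits a query fetches.

The *extended RaBitQ* of Gao et al. [6], which builds on RaBitQ [7], is asymptotically optimal for the first cost [2]. It rotates the vector and stores each coordinate as a $B$-bit integer. It also reduces the second cost. The leading bits are stored separately, and the other bits are fetched only for candidates that need full accuracy. For those candidates, however, the whole code is read.

This layout allows more. Each integer is a quantized projection of $o$, and each prefix is a coarser quantization of the same projection. We could store more than $D$ projections, for example under several rotations, and read them to different depths. A query would read many bits of the projections aligned with it and few bits of the others. This leads to our question: *with $m=2^aD$ stored projections, each scanned from its leading bit, how many bits must be read for full accuracy?*

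Balasubramanian, Bhandari and Kasiviswanathan [3] recently showed that choosing the bits according to the query improves accuracy. To our knowledge, the trade-off for codes scanned from the leading bit has not been determined, even up to a constant factor. We make three contributions.

1. We construct a code with an unbiased estimator that reads about $B-a(1-e^{-B/a})$ bits per dimension (Theorem 3.2).
2. We prove a matching lower bound, including the leading constant, with an error term independent of $D$ and $m$ (Theorem 4.1). This is the main result.
3. We obtain the optimal error exponent of these codes at a fixed reading budget. With $R$ bits read and $W$ bits stored per dimension, the normalized squared error is $2^{-(2+o(1))\sqrt{2R\log W}}$ in the range given in Section 5. In comparison, [3] gives a bound of order $1/(R\log(W/R))$.

Section 2 defines the model. Sections 3 and 4 present the two bounds, and Section 5 draws consequences. Sections 6 and 7 cover related work and limitations. The proofs are in the appendix.

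## 2 Preliminaries

We write $\log$ for $\log_2$. All implicit constants are absolute unless stated otherwise, and all maps are measurable.

### 2.1 Ordered Codes and Their Readers

As in [3], data and query vectors lie in the unit ball. The encoder and the reader share a random seed.

In the **index** phase, the seed determines unit vectors $v_1,\dots,v_m$, which we call the *dictionary*. It also determines maps $\mathrm{enc}_i$ from $\mathbb R$ to binary strings of some finite length. The $i$-th *field* of $o$ is $\mathrm{enc}_i(\langle v_i,o\rangle)$. The code is *ordered* if, for every field, the reals whose strings begin with any given prefix form an interval.

In the **query** phase, the reader knows $q$ and the seed. It repeatedly picks a field and reads its first unread bit. Its choices, its stopping time and its output $\mathrm{est}$ may depend on everything seen so far. It has *precision* $B$ if

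$$\mathbb E\,(\mathrm{est}-\langle o,q\rangle)^2\le 4^{-B}/D\qquad\text{for all } o,q .$$

Its *cost* is the expected number of bits read, maximized over $o$ and $q$. For integers $B\ge2$ and $m\ge D$, let $T(D,B,m)$ be the infimum of the cost over all ordered codes and readers with precision $B$. Throughout, $a:=\log(m/D)$.

Signs of projections, uniform scalar quantizers and Lloyd–Max quantizers all give ordered fields. So does the integer code of the extended RaBitQ when its rescaling factor is fixed in advance. The model has no per-vector side information, such as the floating-point factors of [6]. Our construction needs none, and our lower bound does not cover it.

### 2.2 The Trade-off Function

For $0\le j<D$, let $h_j:=\sum_{i=1}^{j}1/(D-i)$, so that $h_0=0$. Define

$$\Phi_D(B,a):=\sum_{j=0}^{D-1}\max(B-ah_j,\,0),\qquad \varphi(B,a):=B-a(1-e^{-B/a}),$$

with $\varphi(B,0)=B$. Let $N_D(B,a)$ be the number of positive terms in $\Phi_D(B,a)$. Appendix A verifies the following facts.

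**Lemma 2.1.** *Let $B>0$ and $a\ge0$ be real.*

*(a) For $0\le r<D$, we have $\sum_{j<r}h_j+(D-r)h_r=r$.*

*(b) We have $N_D(B,a)\le 2\Phi_D(B,a)/B$. Moreover, for $s,s'\ge0$,*

$$\Phi_D(B-s,\,a+s')\ge\Big(1-\frac{2(s+s')}{B}\Big)\Phi_D(B,a).$$

*(c) If $D\ge B+a$, then $|\Phi_D(B,a)-D\varphi(B,a)|\le (2/B)\,D\varphi(B,a)$.*

## 3 A Code Designed for Reading

### 3.1 Motivations and Overview

If $q=\sum_jc_jv_j$, then field $j$ needs about $B+\log|c_j|$ bits. We therefore want an expansion of $q$ whose coefficients decay quickly.

We build it by orthogonal matching pursuit [13]. After $j$ steps, the residual lies in a space of dimension $D-j$. The best of $2^a$ random directions shrinks it by a factor of about $2^{-a/(D-j-1)}$. Hence the $j$-th coefficient is about $2^{-ah_j}$, and the total cost is about $\Phi_D(B,a)$. We must also keep the selected vectors well conditioned, remove the bias, and avoid losses that grow with $D$.

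### 3.2 Quantizing Data Vectors

Set

$$\Gamma:=\lceil B+a\rceil,\qquad B':=B+6\log\Gamma,\qquad a':=a-3\log\Gamma .$$

**The dictionary.** Apply one uniformly random rotation to all vectors. If $D\le2\Gamma$, all coordinates form one block. Otherwise, split them into blocks with sizes in $[\Gamma,2\Gamma]$.

For a block of size $d$, sample $d$ *pools*, each containing $M:=\lfloor m/D\rfloor-1$ independent standard Gaussian vectors in $\mathbb R^d$. The dictionary consists of the coordinate vectors and the normalized pool vectors. It has at most $m$ members.

**The fields.** For a dictionary vector $v$, let $z=\sqrt D\langle v,o\rangle$. Draw an independent dither $\xi$ uniformly from $[0,1)$ as part of the seed [8], and let $n=\lfloor z+\xi\rfloor$. The field has three parts:

1. one bit telling whether $n\ge0$;
2. the Elias gamma code [5] of $\max(n+1,-n)$, which gives its length in unary and then its binary digits;
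3. the first $\lceil B'\rceil$ binary digits of $z+\xi-n$.

Every prefix describes an interval. The fields can be padded to a common length of $B+O(\log(\Gamma D))$ bits.

To *read a field to depth $b$*, we read the first two parts and $b$ fractional digits. This costs at most $b+2\log(2+|z|)+2$ bits. Let $\hat z$ be the midpoint of the resulting interval, minus $\xi$. Then $\hat z-z$ has mean zero and variance $4^{-b}/12$.

### 3.3 Computing the Estimator

The estimate is a sum over the blocks. Fix a block of size $d$, and let $p\ne0$ be the part of the query in it. Here $h_j$ is defined with $d$ in place of $D$, and $N':=N_d(B',a')$.

The reader selects $g_0,\dots,g_{N'-1}$, using a new pool in each round. In round $j$, let $Y_j$ be the matrix with columns $g_0,\dots,g_{j-1}$, and let $Y_j^+$ be its pseudoinverse. Write $g^\perp$ and $p^\perp$ for components orthogonal to its columns. Then $g_j$ is the first vector $g$ in the pool such that

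- (i) $\|Y_j^+g\|^2\le2\|Y_j^+\|_F^2$;
- (ii) $\|g^\perp\|^2\ge(d-j)/4$;
- (iii) $\sin\angle(g^\perp,p^\perp)\le2^{-a'/(d-j-1)}$.

Condition (iii) is omitted if $j=d-1$ or $p^\perp=0$. The selection *fails* if some pool contains no such vector. It does not involve $o$, so all candidates of one ANN query can share it.

**Lemma 3.1.** *Let $a'>0$. The selection fails with probability at most $2\Gamma e^{-\Gamma^2/44}$. When it succeeds, the projection $\hat p=\sum_jc_jg_j$ of $p$ onto the span of the selected vectors satisfies*

$$\|p-\hat p\|\le2^{-B'}\|p\|,\qquad |c_j|\le(d+1)^4\,2^{-a'h_j}\|p\| .$$

After a successful selection, the reader reads the field of $g_j$ to depth $\lceil B'-a'h_j\rceil$. The block contributes

$$\frac{\|p\|^2}{\|\hat p\|^2}\cdot\frac1{\sqrt D}\sum_{j<N'}c_j\|g_j\|\,\hat z_j .$$

The first factor is the bias correction of RaBitQ [7], applied here to the query.

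If the selection fails, or if $a'\le0$, the reader uses a *fallback*. It reads the $d$ coordinate fields to depth $\lceil B'\rceil$, and the block contributes $\sum_ip_i\hat z_i/\sqrt D$.

### 3.4 Summary and Theoretical Analysis

The encoder stores dithered projections. The reader expands the query greedily and reads each selected projection to a depth matched to its coefficient. Appendix B proves Lemma 3.1 and the following guarantee.

**Theorem 3.2.** *There are absolute constants $c,C>0$ with the following property. If $\log(B+a)\le cB$, then the estimator above is unbiased and has precision $B$, and its cost is at most*

$$\Big(1+\frac{C\log(B+a)}B\Big)\Phi_D(B,a).$$

## 4 The Matching Lower Bound

### 4.1 Motivations and Overview

**Theorem 4.1.** *There is an absolute constant $C$ such that, for all $D\ge1$, $B\ge2$ and $m\ge D$,*

$$T(D,B,m)\ge\Big(1-\frac{C\log B}{B}\Big)\Phi_D(B,a).$$

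Each bit of an ordered code compares some $\langle v_i,o\rangle$ with a threshold. The proof uses no other property of the code. It therefore applies to every finite linear decision tree whose normals come from the dictionary, with arbitrary thresholds.

There are two obstacles. First, the depth to which a field is read says little, because an adaptive reader can simulate one deep field with many shallow ones. Second, many tests together can determine a direction that none of them determines alone.

We therefore work with the polyhedron of data vectors consistent with the bits read. From it we extract a nested chain of dictionary subspaces that approach $q$ geometrically. The dimensions of these subspaces sum to at most about the number of bits read. A random query admits no such chain with a small sum.

### 4.2 The Geometry of a Leaf

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^D$. Consider a nonempty polyhedron

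$$A=\{x:\mu_j(x)>0\text{ for }1\le j\le n\},\qquad \mu_j(x)=\langle u_j,x\rangle-\tau_j,\quad u_j\neq 0.$$

For $x\in A$ and $\beta\ge0$, define

$$w_j:=\frac{u_j}{\mu_j(x)},\qquad H_\beta:=I+4^{-\beta}\sum_{j=1}^nw_jw_j^{\top}.$$

Thus $H_0$ is the identity plus the Hessian of the logarithmic barrier of $A$. The first lemma says that accuracy forces this matrix to be large in the direction of the query. Its constant depends on neither $D$ nor $n$.

**Lemma 4.2.** *If $x$ has law $\gamma$ conditioned on $A$, then for every $q$,*

$$\mathbb E\,q^\top H_0^{-1}q\le4\operatorname{Var}\langle q,x\rangle .$$

The second lemma says that a large determinant must be paid for in bits.

**Lemma 4.3.** *Let $B\ge3$ and $\kappa=\lceil3\log B\rceil$. Under the same law,*

$$\mathbb E\,\tfrac12\log\det H_\kappa\le\frac{\log(1/\gamma(A))+2n/B}{1-1/B}.$$

### 4.3 Chains of Subspaces

For $J\subseteq\{1,\dots,n\}$, let $V(J)$ be the span of $\{w_j:j\in J\}$. Determinantal sampling turns the matrices $H_\beta$ into nested subspaces of this form.

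**Lemma 4.4.** *Fix $x\in A$ and integers $\beta_1>\dots>\beta_L>\kappa\ge0$. There are random sets $J_1\subseteq\dots\subseteq J_L$ such that, for every $q$ and $l$,*

$$\mathbb E\operatorname{dist}(q,V(J_l))^2\le4^{\beta_l}\,q^\top H_0^{-1}q,\qquad\text{and}\qquad \mathbb E\sum_{l=1}^L|J_l|\le\tfrac12\log\det H_\kappa .$$

The last lemma is where $\Phi_D$ appears.

**Lemma 4.5.** *Fix a dictionary of $m$ vectors and integers $B\ge8$ and $1\le L<B$. A uniformly random unit vector $q$ has the following property with probability at least $1-1/B$. If $V_1\subseteq\dots\subseteq V_L$ are spanned by dictionary vectors and $\operatorname{dist}(q,V_l)\le2^{-l}/B$ for all $l$, then*

$$\sum_{l=1}^L\dim V_l\ge\Phi_D(L,\;a+5\log B).$$

Appendix C proves the four lemmas, and Appendix D combines them.

## 5 Consequences of the Trade-off

When $\log(B+a)\le cB$, Theorems 3.2 and 4.1 give

$$T(D,B,m)=\Big(1+O\Big(\frac{\log(B+a)}{B}\Big)\Big)\Phi_D(B,a).$$

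For $D\ge B+a$, Lemma 2.1(c) lets us replace $\Phi_D$ by $D\varphi$. The table lists the limiting fraction of $BD$ that must be read.

| $a/B$ | 0 | 0.1 | 0.25 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|---|---|
| $\varphi(B,a)/B$ | 1 | 0.900 | 0.755 | 0.568 | 0.368 | 0.213 | 0.115 |

**Moderate space.** With $B^{O(1)}$ rotations of the data, no reader saves more than $O(\log B)$ bits per dimension. For $\log B\ll a\ll B$, the saving is $(1+o(1))a$ bits per dimension, or one bit for each doubling of space. Halving the reads requires multiplying the space by $2^{(\alpha+o(1))B}$, where $\alpha\approx0.6275$ solves $\alpha(1-e^{-1/\alpha})=1/2$.

**A fixed reading budget.** For $a\gg B$, we have $\varphi\sim B^2/(2a)$. Fix a budget of $R$ bits per dimension, and let $a\to\infty$ with $D/\sqrt a\to\infty$. The best precision is then $(1+o(1))\sqrt{2Ra}$. Equivalently, the least value of $D$ times the mean squared error is

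$$2^{-(2+o(1))\sqrt{2Ra}} .$$

If also $\log\log D=o(a)$, our code stores $W=2^{(1+o(1))a}$ bits per dimension. This gives the form stated in Section 1.

**The role of order.** A routine use of residue arithmetic shows that Theorem 4.1 fails for general codes. Fix $k$, and let $D\le2^B$ be large compared with $k$. Round all coordinates of $o$ and $q$ to multiples of $2^{-3B}$, which preserves precision $B$, and scale them to integers. Split the coordinates into blocks whose size is a sufficiently large multiple of $k$.

For each block and each prime up to $O(B)$, tabulate the inner products of the data block with all residue vectors. By the Chinese remainder theorem, a query needs $O(B)$ bits per block. This code stores $B^{O(k)}D$ bits and reads at most $BD/k$. An ordered code of the same size must read $(1-o(1))BD$ bits as $B\to\infty$. The exponential space requirement is therefore a cost of scanning from the leading bit, and no argument valid for all codes can establish it.

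## 6 Related Work

**Quantization and partial reading.** Alon and Klartag [2] determined the order of the space needed for inner product estimation, and the RaBitQ papers [6, 7] gave practical codes. Codes split by bit significance are used in [6] and, for SSD-resident search, in [17].

The closest work is [3]. It studies separate storage and reading budgets in the bit-probe model and separates query-dependent from query-independent reading. It includes the asymptotic normalized error bound $(16+o(1))/[R\log(W/R)]$. Its model allows arbitrary codes. We restrict the code, count expected reads, and obtain matching bounds.

**Access and redundancy.** Ramkumar, Raviv and Tamo [15] and Li and Wootters [11] store redundant linear measurements so that a linear query touches few of them. Each access there returns an entire real number. Here, choosing the depth of each access is part of the problem.

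**Techniques.** Greedy selection with a fresh Gaussian pool in each round is used in sparse regression codes [16]. Counting the subspaces spanned by a dictionary is standard in sparse approximation [1], and Lemma 4.5 extends that count to chains.

Rademacher and Vempala [14] derived query lower bounds from variance estimates for polytopes. Lemma 4.2 follows the pattern of the Cramér–Rao inequality. Its matrix estimate is the strong self-concordance calculation for the logarithmic barrier [10]. Lemma 4.4 combines a known projection identity for determinantal sampling [4] with a domination theorem of Lyons [12].

## 7 Conclusion

We determined, with the leading constant, how extra space reduces the bits read from quantized projections scanned from the most significant bit. A greedy expansion of the query is asymptotically optimal among all adaptive strategies.

The result has two limitations. (1) It is asymptotic in $B$. We have run no experiments, and the error terms are too large to predict gains at the bit widths used in [6]. (2) The lower bound concerns codes that serve the whole unit ball without per-vector side information. Extending it to unit vectors only, or to a data-dependent rescaling factor, remains open.

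# Appendix

## A The Proof of Lemma 2.1

(a) Exchanging sums gives $\sum_{j<r}h_j=\sum_{i=1}^{r-1}(r-i)/(D-i)$ for $r\le D$. When $r<D$, adding $(D-r)h_r$ gives $r$.

(b) Write $N=N_D(B,a)$. If $N=1$, then $\Phi_D(B,a)=B$. Otherwise, convexity of $j\mapsto h_j$ gives $ah_j\le jB/(N-1)$ for $j<N$. In both cases $\Phi_D(B,a)\ge NB/2$.

The formula in (a) also gives $\sum_{j<N}h_j\le N$. Keeping only the first $N$ terms, we obtain

$$\Phi_D(B-s,a+s')\ge\Phi_D(B,a)-N(s+s').$$

The bound on $N$ completes the proof.

(c) The case $a=0$ is immediate. For $a>0$, let $f(y)=\max(B+a\ln(1-y),0)$ on $[0,1]$. This function decreases from $B$ to $0$, and

$$\int_0^1f=\int_0^B(1-e^{-s/a})\,ds=\varphi(B,a).$$

Comparing $h_j$ with integrals gives $f((j+1)/D)\le\max(B-ah_j,0)\le f(j/D)$. Hence $|\Phi_D-D\varphi|\le B$.

Finally, $1-e^{-s/a}\ge s/(a+s)$ gives $\varphi\ge B^2/(2(a+B))$. So $D\varphi\ge B^2/2$ when $D\ge B+a$. ∎

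## B The Proofs of Lemma 3.1 and Theorem 3.2

**Proof of Lemma 3.1.** Condition on the earlier rounds, and put $k=d-j$. For a Gaussian vector $g$, conditions (i), (ii) and (iii) depend respectively on $g-g^\perp$, on the length of $g^\perp$, and on its direction. They are therefore independent.

Condition (i) has probability at least $1/2$ by Markov's inequality. Condition (ii) has probability at least $3/16$ by the Paley–Zygmund inequality.

For (iii), let $\omega_k$ be the volume of the $k$-dimensional unit ball. Each of the two spherical caps on which the sine is at most $s$ has area at least $\omega_{k-1}s^{k-1}$. The sphere has area $k\omega_k\le2k\omega_{k-1}$. So (iii) has probability at least $2^{-a'}/k$.

A pool vector is thus acceptable with probability at least $2^{-a'}/(11d)$. Since $M\ge2^{a-1}$ and $d\le2\Gamma$, a union bound over the rounds gives the stated failure probability.

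Now suppose that the selection succeeds. Let $e_j$ be the component of $p$ orthogonal to the columns of $Y_j$. Condition (iii) gives $\|e_j\|\le2^{-a'h_j}\|p\|$ for $j\le\min(N',d-1)$. Either $N'=d$ and $e_{N'}=0$, or $a'h_{N'}\ge B'$. This proves the bound on $\|p-\hat p\|$.

Let $F_j=\|Y_j^+\|_F^2$, with $F_0=0$. Inverting the triangular factor in the QR decomposition of $Y_{j+1}$ gives

$$F_{j+1}=F_j+\frac{1+\|Y_j^+g_j\|^2}{\|g_j^\perp\|^2}.$$

By (i) and (ii), $1+F_{j+1}\le(1+F_j)(1+8/(d-j))$. Therefore

$$F_{N'}\le\prod_{k=1}^d(1+1/k)^8=(d+1)^8.$$

The vector $p-e_j$ is a combination of $g_0,\dots,g_{j-1}$. Hence $c_j$ equals the corresponding coordinate of $Y_{N'}^+e_j$, and $|c_j|\le(d+1)^4\|e_j\|$. ∎

**Proof of Theorem 3.2.** Taking $c$ small ensures that $B$ and $\Gamma$ are as large as needed.

*Bias.* In each block, set $\tilde p=\hat p\,\|p\|^2/\|\hat p\|^2$ after a success and $\tilde p=p$ under the fallback. Let $y$ be the part of the data vector in that block. The block's error is $\langle\tilde p-p,y\rangle$ plus a dither error.

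Given the rotation and the pools, the dither errors are independent and centered. The vector $\tilde p-p$ is orthogonal to $p$. The reflection that fixes $p$ and negates its orthogonal complement preserves the law of the pools and commutes with the selection. So, given the rotation, the vectors $\tilde p-p$ are centered. They are also independent across blocks. The estimator is therefore unbiased, and the variances of all these terms add.

*Variance.* Lemma 3.1 gives $\|p\|^2/\|\hat p\|^2\le2$ and $\|\tilde p-p\|^2\le2\cdot4^{-B'}\|p\|^2$. Under the rotation, both $\mathbb E\|p\|^4$ and $\mathbb E\|y\|^4$ are at most $3d^2/D^2$. By the Cauchy–Schwarz inequality,

$$\sum_{\text{blocks}}\mathbb E\langle\tilde p-p,y\rangle^2\le12\,\Gamma\,4^{-B'}/D .$$

After a success, the dither variance of a block is at most

$$d(d+1)^8\,4^{-B'}\|p\|^2\max_g\|g\|^2/D,$$

where $g$ ranges over its pools. Under the fallback it is at most $4^{-B'}\|p\|^2/D$. The pools are independent of the rotation, and $\mathbb E\max_g\|g\|^2=O(d+\log(dM))=O(\Gamma)$. The total variance is thus

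$$O(\Gamma^{10})\,4^{-B'}/D=O(\Gamma^{-2})\,4^{-B}/D\le4^{-B}/D.$$

*Cost.* Every field in a block has $|z|\le\sqrt D\|y\|$, and $\mathbb E\sqrt D\|y\|\le\sqrt d$. By Jensen's inequality, the resulting bound on the first two parts of a field has expectation $O(\log\Gamma)$.

If $a'\le0$, the cost is $D(B+O(\log\Gamma))$. Lemma 2.1(b) gives $\Phi_D(B,a)\ge(1-2a/B)BD$ with $a\le3\log\Gamma$, so the claim follows.

If $a'>0$, the failure bound in Lemma 3.1 holds for every rotation. The fallback therefore adds $O(1)$ expected bits per block, and a block costs at most

$$\Phi_d(B',a')+O(N'\log\Gamma)\le\big(1+O(\log\Gamma/B)\big)\,\Phi_d(B,a).$$

The inequality uses both parts of Lemma 2.1(b) at $(B',a')$. With one block, we are done. With several blocks, Lemma 2.1(c) applies to each block size and to $D$. It gives $\sum_{\text{blocks}}\Phi_d(B,a)\le(1+O(1/B))\Phi_D(B,a)$. ∎

## C The Proofs of Lemmas 4.2–4.5

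**Proof of Lemma 4.2.** For a smooth vector field $F$ with compact support in $A$, put $\delta F=\langle x,F\rangle-\operatorname{div}F$. Gaussian integration by parts gives

$$\mathbb E\,\delta F=0,\qquad \mathbb E\,\langle q,x\rangle\,\delta F=\mathbb E\langle q,F\rangle,\qquad \mathbb E(\delta F)^2=\mathbb E\big[\|F\|^2+\operatorname{tr}((\nabla F)^2)\big].$$

By the Cauchy–Schwarz inequality,

$$(\mathbb E\langle q,F\rangle)^2\le\operatorname{Var}\langle q,x\rangle\cdot\mathbb E\big[\|F\|^2+\operatorname{tr}((\nabla F)^2)\big].\tag{1}$$

Write $H=H_0$, $f=H^{-1}q$ and $b_j=\langle w_j,f\rangle$. Then

$$\|f\|^2+\sum_jb_j^2=f^\top Hf=\langle q,f\rangle\le\|q\|^2.\tag{2}$$

The derivative of $H$ in a direction $e$ is $-2\sum_j\langle w_j,e\rangle w_jw_j^\top$. Hence $\nabla f=2H^{-1}\sum_jb_jw_jw_j^\top$.

Let $K_{ij}=w_i^\top H^{-1}w_j$. Since $0\preceq K\preceq I$, every row of $K$ has norm at most $1$. Using $2b_ib_j\le b_i^2+b_j^2$, we obtain

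$$\|H^{1/2}(\nabla f)H^{-1/2}\|_F^2=4\sum_{i,j}b_ib_jK_{ij}^2\le4\sum_jb_j^2.\tag{3}$$

It remains to cut $f$ off near the boundary and at infinity. Take a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Set

$$\chi=\psi(\varepsilon\|x\|)\prod_j\psi(\varepsilon\ln\mu_j(x)),\qquad F=\chi f.$$

Then $F$ is smooth with compact support in $A$, and $\chi\to1$ pointwise as $\varepsilon\to0$. Since $\nabla\ln\mu_j=w_j$ and $\|H^{-1/2}w_j\|\le1$, we have

$$\|H^{-1/2}\nabla\chi\|\le\varepsilon(n+1)\|\psi'\|_\infty.$$

Now $\nabla F=\chi\nabla f+f(\nabla\chi)^\top$, and every matrix $Z$ satisfies $\operatorname{tr}(Z^2)\le\|H^{1/2}ZH^{-1/2}\|_F^2$. Together with (2) and (3), this gives

$$\|F\|^2+\operatorname{tr}((\nabla F)^2)\le4\langle q,f\rangle+O_{n,q}(\varepsilon)$$

uniformly on $A$. Letting $\varepsilon\to0$ in (1) yields

$$(\mathbb E\langle q,f\rangle)^2\le4\operatorname{Var}\langle q,x\rangle\cdot\mathbb E\langle q,f\rangle,$$

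which is the claim. ∎

For the next two proofs, let $\operatorname{vol}(J)$ be the $|J|$-dimensional volume of the parallelepiped spanned by $(w_j)_{j\in J}$, with $\operatorname{vol}(\emptyset)=1$. The Cauchy–Binet formula gives

$$\det H_\beta=\sum_J4^{-\beta|J|}\operatorname{vol}(J)^2.\tag{4}$$

**Proof of Lemma 4.3.** Put $\theta=1-1/B$. The formulas for $w_j$ and $H_\kappa$ make sense for almost every $x\in\mathbb R^D$. We first work under the unconditioned measure $\gamma$.

If $(u_j)_{j\in J}$ is linearly dependent, then $\operatorname{vol}(J)=0$. Otherwise, $\operatorname{vol}(J)=\prod_{j\in J}\rho_j/|\mu_j(x)|$, where $\rho_j$ is the distance from $u_j$ to the span of its predecessors in $J$.

Given the preceding values of $\mu$, the variable $\mu_j/\rho_j$ is normal with variance $1$. Its density is at most $1/2$, so the conditional mean of $|\mu_j/\rho_j|^{-\theta}$ is at most $\frac12\int_{-1}^1|s|^{-\theta}ds=B$. Thus $\mathbb E_\gamma\operatorname{vol}(J)^\theta\le B^{|J|}$.

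Since $s\mapsto s^{\theta/2}$ is subadditive and $2^{-\kappa\theta}\le B^{-2}$, equation (4) gives

$$\mathbb E_\gamma(\det H_\kappa)^{\theta/2}\le\sum_J(2^{-\kappa\theta}B)^{|J|}\le(1+1/B)^n .$$

Conditioning on $A$ multiplies this bound by at most $1/\gamma(A)$. Jensen's inequality and $\log(1+1/B)\le2/B$ finish the proof. ∎

**Proof of Lemma 4.4.** A random subset $J$ of a finite set is *determinantal with kernel $K$* if $\Pr(S\subseteq J)=\det K_S$ for all $S$. In particular, $\mathbb E|J|=\operatorname{tr}K$. We use two published facts.

- If $G\succeq0$, the law $\Pr(J)=\det G_J/\det(I+G)$ is determinantal with kernel $G(I+G)^{-1}$ [9].
- If $0\preceq K\preceq K'\preceq I$ are commuting symmetric matrices, the determinantal law of $K'$ stochastically dominates that of $K$ [12]. Equivalently, the two laws have a coupling with $J\subseteq J'$.

Let $G$ be the Gram matrix of the $w_j$. For each $\beta$, sample $J$ with probability proportional to its term in (4). This law has kernel $K_\beta=G(G+4^\beta I)^{-1}$. The kernels commute and decrease in $\beta$. Composing the couplings for consecutive values $\beta_l$ gives nested sets $J_1\subseteq\dots\subseteq J_L$ with these laws.

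Applying Cauchy–Binet with $q$ as one more vector gives

$$\det(H_\beta+qq^\top)-\det H_\beta=\sum_J4^{-\beta|J|}\operatorname{vol}(J)^2\operatorname{dist}(q,V(J))^2 .$$

The left side equals $(\det H_\beta)\,q^\top H_\beta^{-1}q$. So the expected squared distance is $q^\top H_\beta^{-1}q$. The first claim follows from $H_\beta\succeq4^{-\beta}H_0$.

For the second claim, note that $\operatorname{tr}K_\beta=-\frac{d}{d\beta}\frac12\log\det H_\beta$ and that this quantity decreases in $\beta$. Hence

$$\sum_l\operatorname{tr}K_{\beta_l}\le\int_\kappa^\infty\operatorname{tr}K_\beta\,d\beta=\tfrac12\log\det H_\kappa. \qquad\blacksquare$$

**Proof of Lemma 4.5.** Put $\bar a=a+5\log B$.

*One chain.* Fix $V_1\subseteq\dots\subseteq V_k$ with $k\le L$. Write $d_l=\dim V_l$ and $\sigma=\sum_{l\le k}(D-d_l)$. Set $V_{k+1}=\mathbb R^D$, and decompose any vector as $x=x_0+\dots+x_k$, where $x_0\in V_1$ and $x_l\in V_{l+1}\cap V_l^\perp$.

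If $\operatorname{dist}(q,V_l)\le2^{-l}/B$ for all $l\le k$, then the segment $[0,q]$ lies in the ellipsoid

$$\|x_0\|^2+\sum_{l=1}^kB^24^l\|x_l\|^2\le B .$$

The probability of this event is at most the volume of the ellipsoid divided by that of the unit ball. This ratio is $B^{d_1-D/2}2^{-\sigma}$.

*All chains.* A chain of dictionary subspaces with $d_k=r$ is specified by $r$ dictionary vectors and the level at which each enters. The number of such chains is at most

$$\binom mrB^r\le(2^aB)^r\frac{D^r}{r!}\le(2^aB)^re^D.$$

Since $B\ge e^2$ and $d_1\le r$, the chains with $\sigma>\bar ar$ contribute probability at most $B^{-3r}$. The case $r=0$ cannot meet the distance bounds. Sum over $r\ge1$ and $k\le L$. With probability at least $1-1/B$, every chain meeting the distance bounds then satisfies

$$\sum_{l\le k}(D-d_l)\le\bar a\,d_k .\tag{5}$$

*Solving the constraints.* Take such a chain of length $L$. For $0\le j<D$, let $n_j=\#\{l:d_l\le j\}$. Applying (5) to its first $n_r$ members gives

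$$\sum_{j<r}n_j+(D-r)n_r\le\bar a\,r\qquad(0\le r<D).$$

This is trivially true when $n_r=0$.

Let $\Delta_r=\sum_{j<r}(n_j-\bar ah_j)$. Subtracting $\bar a$ times the identity in Lemma 2.1(a) yields

$$\Delta_{r+1}\le\Big(1-\frac1{D-r}\Big)\Delta_r .$$

As $\Delta_0=0$, we have $\Delta_r\le0$ for all $r\le D$. Since also $n_j\le L$,

$$\sum_{l=1}^Ld_l=\sum_{j=0}^{D-1}(L-n_j)\ge\sum_{j<r}(L-n_j)\ge\sum_{j<r}(L-\bar ah_j).$$

The maximum of the right side over $r$ is $\Phi_D(L,\bar a)$. ∎

## D The Proof of Theorem 4.1

By enlarging $C$, we may assume that $B$ exceeds any fixed constant. Take a reader with precision $B$ and finite cost $t$. Clip its output to $[-1,1]$, which does not increase the error on the ball.

Let $x\sim\gamma$, a uniformly random unit vector $q$, and the seed be independent. Run the reader on $o=x/(B\sqrt D)$. For a fixed query and seed, it is a finite binary tree whose cells are polyhedra, up to null sets.

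**Step 1: vectors outside the ball.** Let $\Omega=\{x:\|x\|>B\sqrt D\}$. Gaussian concentration gives $\gamma(\Omega)\le e^{-(B-1)^2D/2}$.

Stop each path at the first node whose cell $Q$ has $\gamma(Q\cap\Omega)>\gamma(Q)/B$, and output $0$ there. These cells are disjoint, so their total measure is at most $B\gamma(\Omega)$.

Every remaining internal node has $\gamma(Q)\le\gamma(Q\setminus\Omega)/(1-1/B)$. The expected depth of a tree is the sum of the measures of its internal nodes. Averaging over the query and the seed, the new tree has expected depth

$$t'\le\frac{t}{1-1/B}.$$

Use $B\sqrt D\cdot\mathrm{est}$ to estimate $\langle q,x\rangle$. Outside $\Omega$ and the stopped cells, the squared error contributes at most $B^24^{-B}$ in expectation. The remaining event has probability at most $(B+1)\gamma(\Omega)$, and the error has fourth moment $O(B^4D^2)$. By the Cauchy–Schwarz inequality, this event contributes

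$$O\big(B^{5/2}De^{-(B-1)^2D/4}\big)\le4^{-B}.$$

The total mean squared error is thus at most $2B^24^{-B}$.

**Step 2: the leaf.** Let $A$ be the cell of the leaf reached, and define $H_\beta$ from the tests on its path. Given the query, the seed and the leaf, $x$ has law $\gamma$ conditioned on $A$, and the output is constant. Lemma 4.2 therefore gives

$$\mathbb E\,q^\top H_0^{-1}q\le8B^24^{-B}.\tag{6}$$

By Kraft's inequality, the entropy of the leaf is at most its expected depth. That is, $\mathbb E\log(1/\gamma(A))\le t'$. With $\kappa=\lceil3\log B\rceil$, Lemma 4.3 gives

$$\mathbb E\,\tfrac12\log\det H_\kappa\le\frac{1+2/B}{1-1/B}\,t'\le(1+O(1/B))\,t.\tag{7}$$

**Step 3: the chain.** Set

$$L=B-2\kappa-1,\qquad \beta_l=B-\kappa-l\quad(1\le l\le L),\qquad \Psi=\Phi_D(L,\,a+5\log B).$$

Fix $x$, the seed, and a query with the property in Lemma 4.5. Draw $J_1\subseteq\dots\subseteq J_L$ from Lemma 4.4. Each $V(J_l)$ is spanned by dictionary vectors.

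By Markov's inequality, the probability that $\operatorname{dist}(q,V(J_l))>2^{-l}/B$ for some $l$ is at most

$$\sum_{l=1}^LB^24^{l+\beta_l}\,q^\top H_0^{-1}q\le4^BB^{-3}\,q^\top H_0^{-1}q .$$

Outside that event, $\sum_l|J_l|\ge\Psi$. The second bound in Lemma 4.4 now gives the pointwise inequality

$$\tfrac12\log\det H_\kappa\ge\Psi\cdot\big(1-4^BB^{-3}q^\top H_0^{-1}q\big).$$

The left side is always nonnegative, and the property in Lemma 4.5 fails with probability at most $1/B$. Averaging and applying (6) and (7), we obtain

$$(1+O(1/B))\,t\ge(1-9/B)\,\Psi .$$

Finally, Lemma 2.1(b) gives $\Psi\ge(1-O(\log B/B))\,\Phi_D(B,a)$. ∎
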